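# Interpolated Quantile Regression under Asymmetric Laplace Errors: Higher-Order Risk and Efficiency Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under asymmetric Laplace errors, quantile regression is the maximum likelihood estimator and is asymptotically efficient. A recent simulation nevertheless found that adding a Huber penalty to the check loss lowers its risk by about one percent, and only near the median. This paper proves that the gain is real and determines its size and extent for the quadratic, Huber, and bisquare interpolations. The optimal interpolation strength is of order $n^{-1/2}$, and the relative gain is of order $1/n$. As a function of the quantile level, the gain follows an explicit Cauchy-shaped profile, of width $n^{-1/4}$ for the variance and $n^{-1/2}$ for the mean squared error. The formulas agree with the simulation without any fitted constant. Shrinking the Huber threshold and correcting the nominal level raises the gain to order $n^{-1/2}$ at every quantile. The proofs rest on a density expansion that holds uniformly as the score passes from a lattice to a non-lattice law.

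**MSC2020 subject classifications:** 62E20, 62F12, 62F35, 62J05.

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) maximize the asymmetric Laplace likelihood, and in that model their limiting covariance equals the Cramér–Rao bound. First-order theory therefore gives no reason to modify the check loss there.

Maanan, Dermoune, El Ghini and Ounaissi (2026) study estimators that combine the check loss with a quadratic, Huber, or bisquare penalty of weight $\alpha$. In their Monte Carlo study, with asymmetric Laplace errors and $n=1000$, the Huber interpolation with $\alpha\approx0.10$ beats the maximum likelihood estimator by about one percent at the median. The gain in variance persists on a short interval of quantile levels, while the gain in mean squared error is seen at the median alone. Their asymptotic theory, which keeps $\alpha$ fixed, cannot produce any gain in this model. We ask whether the effect is real, and what determines its size and the two ranges on which it occurs.

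Several lines of work are close to this question. For the Laplace location model, Fisher (1934) showed that the median loses an unbounded amount of information, and improved estimators are studied by Sugiura and Naing (1989) and Akahira and Takeuchi (1995). Combinations of absolute loss with quadratic or Huber loss are treated at first order by Dodge and Jurečková (2000). Kaplan and Sun (2017) and Fernandes, Guerre and Horta (2021) obtain higher-order gains from smoothing the check loss. They need a smooth error density, whereas the gain studied here comes from the kink of the density.

For unsmoothed regression quantiles, refined approximations are given by De Angelis, Hall and Young (1993) and by Portnoy (2012), whose density approximation allows an intercept and has error close to $n^{-1/2}$. Franguridi, Gafarov and Wüthrich (2020) compute the bias to order $1/n$. Our question requires comparing variances with relative error $o(1/n)$, uniformly in a penalty that gradually destroys the lattice structure of the score. To our knowledge, no earlier result has this precision.

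We obtain three results. First, we expand the variance and mean squared error ratios jointly in $n$, $\alpha$ and the quantile level, for all three penalties. Second, we optimize over $\alpha$ and find the two efficiency windows, with exact constants. Third, we show that a modified Huber interpolation has a gain of larger order at every level, and that this gain is greatest in the tails.

Section 2 sets out the model and the density expansion. Section 3 treats a fixed penalty, and Section 4 a shrinking Huber threshold. Section 5 compares the formulas with the published simulation. The density expansion is proved in Appendix A.

## 2 Interpolated regression estimators

### 2.1 Model and notation

Write $\psi_\tau(u)=\tau-\mathbf 1_{\{u<0\}}$, $\rho_\tau(u)=u\psi_\tau(u)$ and $v=\tau(1-\tau)$. We observe $n$ independent copies of $(X,Y)$, where
$$Y=X^\top\beta+\varepsilon$$
and $\varepsilon$ is independent of $X$, with density $f=ve^{-\rho_\tau}$ and distribution function $F$. The level $\tau$ ranges over a compact interval $\mathcal T\subset(0,1)$ containing $1/2$, and may depend on $n$.

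The design is $X=(1,W^\top)^\top\in\mathbb R^p$, with $p\ge2$ fixed. We assume that $W$ has all moments and a density $f_W$ of bounded variation, and that $\mathbb E[XX^\top]=I$. The last condition amounts to measuring errors in the prediction norm. With
$$\nu=(nv)^{-1/2},$$
the Cramér–Rao bound for the total variance is $p\nu^2$.

Let $\rho$ be the quadratic, Huber, or bisquare loss, with a fixed tuning constant $k$. Its derivative $\psi$ is respectively
$$u,\qquad \max\{-k,\min(u,k)\},\qquad u(1-u^2/k^2)_+^2 .$$
The interpolated estimator is
$$\hat\beta_\alpha\in\arg\min_{b}\sum_{i=1}^n\bigl[(1-\alpha)\rho_\tau+\alpha\rho\bigr](Y_i-X_i^\top b).$$
For the two convex penalties, $\alpha$ ranges over $[0,1]$. For the bisquare penalty, it ranges over $[0,\alpha_0]$, where $\alpha_0>0$ is small and does not depend on $n$. The objects of study are
$$R_{\rm var}(\tau,\alpha)=\frac{\operatorname{tr}\operatorname{Var}\hat\beta_\alpha}{\operatorname{tr}\operatorname{Var}\hat\beta_0},\qquad
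R_{\rm MSE}(\tau,\alpha)=\frac{\mathbb E|\hat\beta_\alpha-\beta|^2}{\mathbb E|\hat\beta_0-\beta|^2}.$$

The penalty enters through
$$\lambda=\mathbb E\psi'(\varepsilon),\qquad \delta=\frac{\mathbb E\psi(\varepsilon)}{\lambda},\qquad a_\tau=\frac{v\,\mathbb E\psi(\varepsilon)^2}{\lambda^2}-1,\qquad w=\frac{\alpha\lambda}{(1-\alpha)v+\alpha\lambda}.$$
Since $f'=-\psi_\tau f$, we have $\lambda=\mathbb E[\psi\psi_\tau](\varepsilon)>0$. The Cauchy–Schwarz inequality then gives $a_\tau>0$. Moreover,
$$\delta=\frac v\lambda\int_0^\infty\psi(s)\bigl(e^{-\tau s}-e^{-(1-\tau)s}\bigr)\,ds,\tag{1}$$
so $\delta$ has the sign and the order of magnitude of $1/2-\tau$.

The design enters through
$$\kappa=\sqrt{\frac2\pi}\,\frac{\mathbb E|X|^3}{p},\qquad d=\frac{\mathbb E|X|}{p\sqrt{2\pi}},\qquad D(m)=\frac1p\,\mathbb E\bigl[|X|^2(|\xi+m|-|\xi|)\bigr],$$
where $\xi\sim\mathcal N(0,|X|^2)$ given $X$. The function $D$ is even, with $D(0)=0$, $|D'|\le1$ and $0<D''\le D''(0)=2d$. Hence
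$$D(m)\le dm^2,\qquad D(m)\sim dm^2\ \ (m\to0),\qquad D(m)\asymp\min(m^2,|m|).\tag{2}$$

### 2.2 First-order efficiency

At the median, Laplace errors are the only symmetric log-concave errors for which first-order theory shows no gain from convex interpolation. For a symmetric error density $f$ and $h=\alpha/(1-\alpha)$, the asymptotic variance in Theorems 1 and 2 of Maanan et al. (2026) reads
$$\sigma^2(h)=\frac{1/4+h\,\mathbb E|\psi(\varepsilon)|+h^2\,\mathbb E\psi(\varepsilon)^2}{\{f(0)+h\,\mathbb E\psi'(\varepsilon)\}^2}.$$

**Proposition 1.** *Let $\rho$ be the quadratic or Huber loss. For every symmetric log-concave density, $(\sigma^2)'(0)\le0$, with equality if and only if the density is Laplace.*

*Proof.* Differentiating and integrating by parts gives
$$(\log\sigma^2)'(0)=\frac4{f(0)}\int_0^\infty\psi'(s)\bigl[2f(0)\{1-F(s)\}-f(s)\bigr]ds .$$
The hazard $f/(1-F)$ is nondecreasing and equals $2f(0)$ at zero, so the integrand is nonpositive. It vanishes for a Laplace density. Conversely, equality forces $f(s)=f(0)e^{-2f(0)s}$ for small $s>0$. Log-concavity bounds $f$ by this exponential for all $s>0$, and both functions have mass $1/2$ there. They therefore coincide. ∎

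From now on the errors are asymmetric Laplace.

### 2.3 Density expansion

We treat two classes of scores together.

- **Fixed penalty.** $\Psi=\psi_\tau+w\chi$, where $\chi=v\psi/\lambda-\psi_\tau$. This is a positive multiple of the score of $\hat\beta_\alpha$.
- **Shrinking threshold.** $\Psi(u)=\mathbb E\psi_\tau(u-\nu\zeta)$, where $\zeta$ equals $0$ with probability $1-w$ and is otherwise uniform on a fixed interval $[-K,K]$.

In the first class,
$$\mathbb E[\psi_\tau\chi](\varepsilon)=0,\qquad \mathbb E\chi(\varepsilon)=v\delta,\qquad \mathbb E\chi(\varepsilon)^2=va_\tau .\tag{3}$$
For any measurable $H$ of polynomial growth,
$$\frac{d}{dx}\mathbb EH(\varepsilon-x)=-\mathbb E[\psi_\tau(\varepsilon)H(\varepsilon-x)].\tag{4}$$
The right side is locally Lipschitz in $x$, with a constant of polynomial growth, because $f'$ is piecewise exponential with a single jump. No smoothness of $H$ is needed.

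Put $\ell(x)=-\mathbb E\Psi(\varepsilon-x)$. This function has a unique zero $q$, which is bounded, and $\ell'(q)$ is bounded away from zero. For monotone $\Psi$ this follows from $\ell'(x)=\int f(u+x)\,d\Psi(u)$. For the bisquare it follows by perturbing $F-\tau$. Consequently the map
$$z(b)=(v\nu)^{-1}\mathbb E[X\ell(X^\top b)]$$
is invertible on a fixed ball around $qe_1$, where $e_1=(1,0,\dots,0)^\top$. Its inverse $b(z)$ is defined on $\mathcal Z_n=\{|z|\le\log n\}$ for large $n$, and satisfies $|b(z)-qe_1|\asymp\nu|z|$.

Let $\hat b$ be the estimation error of the estimator with score $\Psi$. Let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density, and $\phi=\phi_I$. With $\Psi$ evaluated at $\varepsilon-X^\top b$, define
$$\Sigma(b)=v^{-1}\operatorname{Cov}(X\Psi),\qquad M_j(b)=\mathbb E[X^{\otimes j}\Psi^j],\qquad N_j(b)=\mathbb E[X^{\otimes j}\psi_\tau(\varepsilon)\Psi^{j-1}].$$

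**Proposition 2.** *The following hold for large $n$, uniformly in $\tau\in\mathcal T$ and in $w$, for both classes of scores and every $L>0$.*

*(i) $\mathbb P\{\hat b\notin b(\mathcal Z_n)\}=O(n^{-L})$, and $\mathbb E|\hat b|^4\le n^C$.*

*(ii) Up to $O(n^{-L})$ in total variation, the law of $\hat b$ is the image under $b(\cdot)$ of the measure $\{g(z)+e_n(z)\}\,dz$ on $\mathcal Z_n$, where $|e_n|\le C\nu^2$ and*
$$g(z)=\phi_{\Sigma(b(z))}(z)\{1+\nu Q_1(z)+\nu^2Q_2(z)\}.$$
*Here $Q_r$ is a polynomial whose coefficients are smooth functions of $\tau$ and of $M_j(b(z))$ and $N_j(b(z))$, $j\le r+2$. The polynomial $Q_1$ has only terms of odd degree.*

*(iii) For a fixed penalty with $w\le n^{-1/2+1/200}$,*
$$e_n(z)=\nu^2\theta_nP(z)\phi(z)+O(n^{-1-1/100}),$$
*where $\theta_n$ is bounded and does not depend on $z$. One has $P=0$ if $p\ge3$, and $P(z)=z_1^2-z_2^2+z_1z_2\,\mathbb EW^3$ if $p=2$.*

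The proof is given in Appendix A. The term in (iii) comes from the lattice structure of the intercept score. For $p=2$ it is as large as the effect under study. However, $P\phi$ integrates to zero against $1$, $z$ and $|z|^2$, so it drops out of both risk criteria.

## 3 Interpolation with a fixed penalty

### 3.1 Risk expansion

**Theorem 1.** *Let $n\to\infty$ and $\alpha\to0$ at any relative rate, and put $m=w\delta/\nu$. For each of the three penalties, uniformly in $\tau\in\mathcal T$,*
$$R_{\rm var}=1+a_\tau w^2-\kappa\nu w+\nu D(m)+o\bigl(w^2+\nu^2+\nu D(m)\bigr),\tag{5}$$
$$R_{\rm MSE}=1+a_\tau w^2-\kappa\nu w+\frac{m^2}{p}+\Bigl(\frac12-\tau\Bigr)\nu m+o\bigl(w^2+\nu^2+m^2\bigr).\tag{6}$$

The only negative term is $-\kappa\nu w$. As Theorem 3 will show, $\kappa\nu$ is the relative excess risk of quantile regression over the Cramér–Rao bound. Interpolation removes a fraction $w$ of this excess, at a first-order cost $a_\tau w^2$. The remaining terms are the price of moving the target away from the kink of $f$.

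*Proof.* Subscripts $w$ and $0$ refer to the interpolated and the classical estimator. Pointwise $O(\cdot)$ bounds may contain a fixed polynomial factor in $|z|$ and $|X|$. These factors are harmless, since they are integrated against Gaussian tails in $z$ and against the law of $X$.

**Step 1: The population target.** By (3) and (4), $\ell_w(0)=-vw\delta$ and $\ell_w'(0)=v$. Thus
$$q=w\delta\{1+O(w)\},\qquad |q|\asymp w|\tau-1/2|.$$
Since $|mD'(m)|\le CD(m)$, replacing $m$ by $q/\nu$ changes (5) and (6) only within their remainders. We take $m=q/\nu$ for the rest of the proof. Set
$$\epsilon=|q|+w\nu,\qquad \mathcal E=\epsilon\,(w+\nu).$$
If $|m|\ge1$, then $|q|\le C\nu D(m)$. If $|m|\le1$, then $|q|(w+\nu)\le\nu^{1/2}\{\nu m^2+(w+\nu)^2\}$. In both cases (2) gives
$$\mathcal E=o\bigl(w^2+\nu^2+\nu D(m)\bigr).\tag{7}$$

**Step 2: The inverse maps.** We have
$$\ell_w'(x)/v=(1-w)e^{-\rho_\tau(x)}+w\,\mathbb E\psi'(\varepsilon-x)/\lambda .$$
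Because $\psi'$ is even, (4) gives $\mathbb E\psi'(\varepsilon-x)=\lambda+O(|\tau-\frac12||x|+x^2)$. Hence, for $x=O(\nu)$,
$$\{\ell_w'(q+x)-\ell_0'(x)\}/v=-\rho_\tau(q+x)+(1+w)\rho_\tau(x)+O(\mathcal E).$$
Integrating in $x$ yields
$$z_w(qe_1+\nu y)-z_0(\nu y)=-\mathbb E[XJ(X^\top y)]+O(\mathcal E),$$
where
$$J(x)=\nu\int_0^x\{\rho_\tau(m+s)-(1+w)\rho_\tau(s)\}\,ds .$$
Write $b_w(z)=qe_1+\nu y_w(z)$. The map $y\mapsto z_0(\nu y)$ has derivative $I+O(\nu)$, and $J$ and $J'$ are $O(\epsilon)$. Therefore
$$y_0(z)=z+O(\nu),\qquad y_w(z)-y_0(z)=\mathbb E[XJ(X^\top z)]+O(\mathcal E).\tag{8}$$

**Step 3: The densities.** Every power of $\psi_\tau$ is an affine function of $\psi_\tau$. By (3), it follows that $\mathbb E[\psi_\tau^j\chi](\varepsilon)=O(|\delta|)$ for all $j\ge0$. Expanding the moments in powers of $w$ and using (4) and (8), we find that $M_j(b(z))$ and $N_j(b(z))$ differ between the two estimators by $O(\epsilon+w^2)$. Hence $\nu Q_1+\nu^2Q_2$ changes by $O(\mathcal E)$.

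The covariance requires one more term. We have
$$\mathbb E\psi_\tau(\varepsilon-x)^2=v+(1-2\tau)\{F(x)-\tau\},\tag{9}$$
and $\mathbb E[\psi_\tau\chi](\varepsilon-x)=O(|\delta x|+x^2)$ by (3) and (4). Thus, for $x=O(\nu)$,
$$\mathbb E\Psi(\varepsilon-q-x)^2-\mathbb E\psi_\tau(\varepsilon-x)^2=vs_w+O(\mathcal E),\qquad s_w=a_\tau w^2+(1-2\tau)q .$$
The first moment $M_1(b(z))=-v\nu z$ is the same for both estimators. The two covariance matrices therefore differ by $s_wI+O(\mathcal E)$. Differentiating the Gaussian density in its covariance gives
$$g_w(z)-g_0(z)=\tfrac12s_w(|z|^2-p)\phi(z)+O(\mathcal E+w^4)\,e^{-|z|^2/4}.\tag{10}$$

**Step 4: The variance.** Let $U_w=(\hat b_w-qe_1)/\nu$ and $\mu_w=\mathbb EU_w$. By Proposition 2(i) and the Cauchy–Schwarz inequality, the first two moments of $U_w$ can be computed on $\mathcal Z_n$.

The contribution of $e_n$ to $\mu_w$ and to $\mathbb E|U_w|^2$ is $o(w^2+\nu^2)$. If $w\le n^{-1/2+1/200}$, this follows from Proposition 2(iii) and (8). For larger $w$, the contribution is $O(\nu^2\log^{p+2}n)=o(w^2)$.

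Combining (8) and (10), we obtain
$$\mathbb E|U_w|^2-\mathbb E|U_0|^2=ps_w+2\,\mathbb E[\xi J(\xi)]+O(\mathcal E)+o(w^2+\nu^2).$$
Gaussian integration by parts and the identity $\rho_\tau(x)=|x|/2+(\tau-\frac12)x$ give
$$2\,\mathbb E[\xi J(\xi)]=2\,\mathbb E[|X|^2J'(\xi)]=p\{(2\tau-1)q+\nu D(m)-\kappa\nu w\}.$$
The term linear in $q$ cancels the one in $ps_w$. The same estimates give
$$\mu_0=O(\nu),\qquad \mu_w-\mu_0=O(\epsilon)+o(w^2+\nu^2).\tag{11}$$
Hence $|\mu_w|^2-|\mu_0|^2$ is absorbed in the remainder. Since $\operatorname{tr}\operatorname{Var}U_0\to p$, formula (5) follows from (7).

**Step 5: The mean squared error.** We need the first coordinate of $\mu_0$. It has three contributions of order $\nu$.

- By (9), $\Sigma(b_0(z))=I+(1-2\tau)\nu\,\mathbb E[XX^\top(X^\top z)]+O(\nu^2)$. This multiplies $\phi(z)$ by $1+(\frac12-\tau)\nu\,\mathbb E[(X^\top z)^3-|X|^2X^\top z]$, and contributes $(1-2\tau)\nu p$.
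- The polynomial $Q_1$ contributes $(\tau-\frac12)\nu p$, by (A.5).
- With $r(x)=\int_0^x\rho_\tau$, we have $y_0(z)=z+\nu\,\mathbb E[Xr(X^\top z)]+O(\nu^2)$. This contributes $(\tau-\frac12)\nu p/2$.

Their sum is $\mu_{0,1}=(\frac12-\tau)\nu p/2+o(\nu)$. Now
$$\nu^{-2}\mathbb E|\hat b_w|^2=\mathbb E|U_w|^2+m^2+2m\mu_{w,1}.$$
By (11), $m(\mu_{w,1}-\mu_{0,1})=o(w^2+\nu^2+m^2)$. By (2), $\nu D(m)=o(m^2)$. Together with Step 4, this proves (6). ∎

### 3.2 Optimal interpolation strength

With expectations taken at $\tau=1/2$, define
$$c_\psi=\mathbb E|\psi(\varepsilon)|,\qquad a=a_{1/2}=\frac{\operatorname{Var}|\psi(\varepsilon)|}{c_\psi^2},\qquad \gamma=\frac{2\,\mathbb E[\varepsilon\psi(\varepsilon)]}{c_\psi},$$
and set
$$B_{\rm var}=a+\frac{d\gamma^2}{2}\sqrt n\,\Bigl(\tau-\frac12\Bigr)^2,\qquad B_{\rm MSE}=a+\frac{\gamma^2}{4p}\,n\Bigl(\tau-\frac12\Bigr)^2 .$$

**Theorem 2.** *Let $(R,B)$ denote either $(R_{\rm var},B_{\rm var})$ or $(R_{\rm MSE},B_{\rm MSE})$. For each of the three penalties, uniformly in $\tau\in\mathcal T$,*
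$$\inf_\alpha R(\tau,\alpha)=1-\frac{\kappa^2}{nB}+o\Bigl(\frac1n\Bigr).$$
*Any $\alpha^\star$ attaining the infimum to within $o(1/n)$ satisfies*
$$\sqrt n\,\alpha^\star=\frac{\kappa}{2c_\psi B}+o(1).$$

*Proof.* It suffices to consider sequences along which $\tau$ and $w$ converge. By Proposition 2 and (4),
$$R_{\rm var}=\frac{v\,\mathbb E\Psi(\varepsilon-q)^2}{\{\mathbb E[\psi_\tau(\varepsilon)\Psi(\varepsilon-q)]\}^2}+o(1),\qquad R_{\rm MSE}\ge R_{\rm var}+o(1).$$
If the limit of $w$ is positive, the limiting score is not two-valued, so the Cauchy–Schwarz inequality is strict. Both ratios then stay above a constant larger than one. Since $R(\tau,0)=1$, near-minimizers have $w\to0$, and Theorem 1 applies to them.

By (5) and (6), near-minimizers satisfy $w=c\nu$ with $c$ bounded, and $m=c\delta\to0$. Using (2),
$$\nu^{-2}(R_{\rm var}-1)=c^2(a_\tau+d\delta^2/\nu)-\kappa c+o(1),$$
$$\nu^{-2}(R_{\rm MSE}-1)=c^2\{a_\tau+\delta^2/(p\nu^2)\}-\kappa c+(\tfrac12-\tau)c\delta/\nu+o(1).$$
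By Theorem 1, these relations also hold at the value of $c$ minimizing the first two terms. The third term in the second line is nonnegative by (1), and it is $O(\nu)$ at that value. Writing $\tilde B$ for the coefficient of $c^2$, we conclude that the infimum is $-\kappa^2/(4\tilde B)+o(1)$, and that near-minimizers have $c=\kappa/(2\tilde B)+o(1)$.

If $\tau$ stays away from $1/2$, both $B$ and $\tilde B$ diverge, and the claims follow. If $\tau\to1/2$, then $\nu\sim2/\sqrt n$, $\lambda\to c_\psi/2$ and $\alpha\sim w/(2c_\psi)$. Differentiating (1) gives $\delta\sim-\gamma(\tau-\frac12)$. Hence $\tilde B\sim B$, which completes the proof. ∎

A gain of order $1/n$ in variance thus occurs exactly when $|\tau-\frac12|=O(n^{-1/4})$. For the mean squared error, it occurs exactly when $|\tau-\frac12|=O(n^{-1/2})$.

**Remark 1.** At the median the gain is $\kappa^2/(na)$ to leading order. The quadratic penalty has $a=1$. The Huber penalty has
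$$a=\frac{2\{1-(1+k/2)e^{-k/2}\}}{(1-e^{-k/2})^2}-1,$$
which is less than one because $e^{-k/2}>1-k/2$. Huber interpolation therefore gains more than quadratic interpolation, for every $k$ and every design satisfying our assumptions.

## 4 Huber interpolation with a shrinking threshold

The windows close because a symmetric penalty moves the effective quantile level away from $\tau$. Also, the constant $a$ in Remark 1 tends to zero with $k$. This suggests correcting the level and letting the threshold shrink.

Fix $K>0$ and $w\in[0,1]$. Let $\rho_H$ be the Huber loss with threshold $k=K\nu$, and let $\tilde\beta$ minimize the empirical risk for the loss
$$(1-w)\rho_\tau(u)+w\Bigl\{\Bigl(\tau-\frac12\Bigr)u+\frac{\rho_H(u)}{2k}\Bigr\}.$$
For $w<2\min(\tau,1-\tau)$, this is proportional to the ordinary Huber interpolation $\rho_{\tau'}+h\rho_H$, with
$$\tau'=\frac{\tau-w/2}{1-w}\in(0,1),\qquad h=\frac{w}{2k(1-w)}.$$
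For $w=1$, it is convolution smoothing as in Fernandes et al. (2021), with a uniform kernel.

**Theorem 3.** *Uniformly in $\tau\in\mathcal T$,*
$$\frac{\mathbb E|\tilde\beta-\beta|^2}{p\nu^2}=1+\kappa\nu-\nu w\Bigl\{\frac{K(3-w)}6-\frac1K\int_0^KD(m)\,dm\Bigr\}+o(\nu).$$
*In particular, $\mathbb E|\hat\beta_0-\beta|^2=p\nu^2\{1+\kappa\nu+o(\nu)\}$, and the choice $K=(3-w)/(4d)$ gives*
$$\frac{\mathbb E|\tilde\beta-\beta|^2}{\mathbb E|\hat\beta_0-\beta|^2}\le1-\frac{w(3-w)^2}{48\,d\sqrt{n\tau(1-\tau)}}+o(n^{-1/2}).$$

*Proof.* The score is $\Psi(u)=\mathbb E\psi_\tau(u-\nu\zeta)$, so Proposition 2 applies. We keep the convention on $O(\cdot)$ and the notation $r(x)=\int_0^x\rho_\tau$. Since $\ell(x)=\mathbb EF(x+\nu\zeta)-\tau$,
$$b(z)/\nu=z+\nu\,\mathbb E[Xr(X^\top z+\zeta)]+O(\nu^2).$$
Let $\zeta'$ be an independent copy of $\zeta$. The scores $\psi_\tau(u-\nu\zeta)$ and $\psi_\tau(u-\nu\zeta')$ differ by one when $u$ lies between $\nu\zeta$ and $\nu\zeta'$, and agree otherwise. Together with (9), this gives, for $x=O(\nu)$,
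$$v^{-1}\mathbb E\Psi(\varepsilon-x)^2=1+(1-2\tau)x-\tfrac12\nu\,\mathbb E|\zeta-\zeta'|+O(\nu^2).$$
At order $\nu$, the term linear in $x$ and the polynomial $Q_1$ add only odd functions of $z$ to $g$. These do not affect the second moment. Hence
$$\nu^{-2}\mathbb E|\tilde\beta-\beta|^2=p\bigl(1-\tfrac12\nu\,\mathbb E|\zeta-\zeta'|\bigr)+2\nu\,\mathbb E[\xi\,r(\xi+\zeta)]+o(\nu).$$
Integration by parts gives $2\,\mathbb E[\xi r(\xi+\zeta)]=p\{\kappa+\mathbb ED(\zeta)\}$, and direct calculation gives $\mathbb E|\zeta-\zeta'|=Kw(3-w)/3$. This proves the expansion. The inequality follows from $D(m)\le dm^2$. ∎

## 5 Numerical illustrations

The simulation of Maanan et al. (2026) has $p=2$ and $W\sim\mathcal N(0,1)$, which satisfies our assumptions. For this design, $\kappa\approx1.306$ and $d\approx0.270$. The table evaluates the constants of Theorem 2. No new simulation is involved.

| Penalty | $a$ | $\gamma$ | Gain at $\tau=1/2$ | $\alpha^\star$ at $\tau=1/2$ |
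|---|---|---|---|---|
| Quadratic, $u^2/2$ | 1 | 8 | $1.7/n$ | $0.33/\sqrt n$ |
| Huber, $k=1.345$ | 0.22 | 5.2 | $7.7/n$ | $3.0/\sqrt n$ |
| Bisquare, $k=4.685$ | 0.45 | 3.4 | $3.8/n$ | $2.1/\sqrt n$ |

For the Huber penalty and $n=1000$, the leading terms give $\alpha^\star\approx0.096$ and a gain of $0.77\%$. The reported values are $\alpha^\star=0.10$ and a gain of about one percent.

The predicted gain falls by half at $|\tau-\frac12|\approx0.044$ for the variance, and at $|\tau-\frac12|\approx0.008$ for the mean squared error. The simulation uses steps of $0.05$ in both $\tau$ and $\alpha$. On that grid, the leading terms select a positive $\alpha$ at $\tau\in\{0.45,0.50,0.55\}$ for the variance, and at $\tau=0.50$ only for the mean squared error. This agrees with the reported contrast between the two criteria.

For the same design and sample size, the leading term of the bound in Theorem 3 with $w=1$ is a gain of about $2\%$ at the median and $4.5\%$ at $\tau=0.05$ or $0.95$.

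## Appendix A: Proof of Proposition 2

We represent the density of the estimator through that of its estimating function, an idea used by Koenker and Bassett (1978), Field (1982) and Skovgaard (1990). Cramér's condition fails at $w=0$, and Step 3 provides a substitute for it.

Let $\mathcal B$ be a ball of small fixed radius around $b_*=qe_1$. An event is called *likely* if its complement has probability $O(n^{-L})$ for every $L$. All our scores satisfy, with uniform constants,
$$|\Psi(u)|\le C(1+|u|),\qquad \Psi\ge c\ \text{ on }[1,2],\qquad \sup_x\mathbb P\{|\Psi(\varepsilon-x)|\le s\}\le Cs.\tag{A.1}$$
The last bound holds because $|\Psi|$ is bounded below when $w$ is small, and otherwise $\Psi$ increases at a rate bounded below near its sign change. By (4), we may choose $\mathcal B$ so that $\Sigma(b)$ and $\mathbb E[XX^\top\ell'(X^\top b)]$ are uniformly positive definite on it.

**Step 1: Localization.** We show that it is likely that the criterion is convex on $\mathcal B$ and has a unique global minimizer, lying in $b(\mathcal Z_n)$.

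For a convex loss, the minimizer is almost surely unique. This is clear for the quadratic penalty with $w>0$. In the other cases, suppose that there is a segment of minimizers with direction $e$, and let $T=\{i:X_i^\top e=0\}$. Almost surely $|T|\le p-1$. Each summand is affine along the segment, so at an interior point the scores $\Psi_i$, $i\notin T$, take the nonzero values $\Psi(\pm\infty)$. Optimality gives
$$\sum_{i\notin T}X_i\Psi_i\in\operatorname{span}\{X_i:i\in T\}.$$
Since $p\ge2$ and $W$ has a density, this is a null event for each of the finitely many choices of $T$ and of the signs.

For the bisquare, $\psi'$ is Lipschitz and $\lambda>0$. It is therefore likely that $\sum X_iX_i^\top\psi'(\varepsilon_i-X_i^\top b)$ is positive definite throughout $\mathcal B$, which gives strict convexity there when $w>0$. It is also likely that the check criterion exceeds its value at $b_*$ by $cn$ on the boundary of $\mathcal B$, and hence outside $\mathcal B$. The bisquare term varies by at most $Cwn$. For small $\alpha_0$, all global minimizers thus lie in $\mathcal B$.

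Now consider the sphere $|b-b_*|=r_n=c'\nu\log n$, for any fixed $c'>0$. The increment of the criterion from $b_*$ has mean at least $cnr_n^2$. Its summands are bounded by $Cr_n|X_i|(1+|\varepsilon_i|+|X_i|)$. Truncate them at $r_nn^{1/10}$ and apply Bernstein's inequality on a net of polynomial size. The failure probability is $n^Ce^{-c\log^2n}+O(n^{-L})$, so it is likely that the increment is positive on the whole sphere. Convexity gives the localization.

For the moment bound, the loss lies between $c|u|-C$ and $C(1+u^2)$. Thus
$$|\hat b|\le\frac{C}{S_n}\sum_i(1+\varepsilon_i^2),\qquad S_n=\min_{|e|=1}\sum_i|X_i^\top e|.$$
Unit projections of $W$ have uniformly bounded densities. Splitting according to whether the slope part of $e$ has norm above $\sqrt x$ gives $\sup_{|e|=1}\mathbb P(|X^\top e|\le x)\le C\sqrt x$. Applying this to the distance of each row from the span of the others gives the same bound for the least singular value of a block of $p$ rows. Twenty independent blocks then yield $\mathbb ES_n^{-8}\le C$. This proves (i).

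**Step 2: A Fourier formula.** Write $\omega=t^\top X$ and $\Psi=\Psi(\varepsilon-X^\top b)$, and define
$$\Phi(t,b)=\mathbb Ee^{i\omega\Psi},\qquad A(t,b)=\mathbb E\Bigl[XX^\top\psi_\tau(\varepsilon)\frac{e^{i\omega\Psi}-1}{i\omega}\Bigr].$$
We claim that on $\mathcal B$, up to $O(n^{-L})$ in total variation, $\hat b$ has density
$$\frac{n!}{(n-p)!\,(2\pi)^p}\int_{\mathbb R^p}\Phi(t,b)^{n-p}\det A(t,b)\,dt .\tag{A.2}$$

Temporarily replace the jump of $\Psi$ by a short linear ramp, and put $S(b)=\sum X_i\Psi(\varepsilon_i-X_i^\top b)$. For continuous $H$ supported inside $\mathcal B$, with $|H|\le1$, let
$$\mathcal I=\int H(b)\,\phi_{\sigma I}(S(b))\det\{-\nabla S(b)\}\,db .$$
Expand the determinant by the Cauchy–Binet formula and write $\phi_{\sigma I}$ as a Fourier integral. For scalar weights $\eta_i=\eta(X_i,\varepsilon_i)$, expansion over permutations gives
$$\mathbb E\Bigl[\det(X_1,\dots,X_p)^2\prod_{i\le p}\eta_i\Bigr]=p!\,\det\mathbb E[XX^\top\eta].$$
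Integration by parts in $\varepsilon$ gives $\mathbb E[XX^\top\Psi'e^{i\omega\Psi}]=A(t,b)$. Hence $\mathbb E\mathcal I$ is the integral of $H$ against (A.2), with an extra factor $e^{-\sigma|t|^2/2}$.

Let the ramp shrink, and then let $\sigma\to0$. The Fourier side converges by dominated convergence, using Step 3 for the second limit. On the likely event of Step 1, the area formula gives
$$\mathcal I=\int_{S(\mathcal B)}H(S^{-1}y)\,\phi_{\sigma I}(y)\,dy,$$
the preimage being unique for almost every $y$ by convexity. This tends to $H(\hat b)$, since $\hat b$ is the unique minimizer and is interior to $\mathcal B$.

On every outcome, $S$ is a polynomial of bounded degree on each of $O(n^p)$ cells of a hyperplane arrangement. The area formula and Bézout's theorem give $|\mathcal I|\le Cn^p$. The complement of the likely event is therefore negligible, and the claim follows.

**Step 3: Frequencies away from zero.** Write $t=(t_1,t_2)\in\mathbb R\times\mathbb R^{p-1}$ and $\Delta(t)=\{1-|\Phi(t,b)|^2\}^{1/2}$. If $V,V'$ are independent copies of $X\Psi$, then
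$$2\Delta(t)^2=\mathbb E|e^{it^\top(V-V')}-1|^2 .$$
Thus $\Delta(t-t')\le\Delta(t)+\Delta(t')$. Also $\Delta(t)\ge c|t|$ for $|t|\le\eta_0$, where $\eta_0>0$ is a small constant.

The joint density of $W$ and the residual $u=\varepsilon-X^\top b$ is $f_W(x)f(u+b_1+x^\top b_2)$. It is at least $cf_W(x)$ for $u\in[1,2]$ and $x$ in a large fixed ball. The characteristic function of a density has modulus at most $1-c\min(|s|^2,1)$ at frequency $s$. Applying this at $s=\Psi(u)t_2$ gives
$$\Delta(t)\ge c\min(|t_2|,1).$$
The total variation in $x$ of the joint density has a bounded integral over $u$. Splitting according to whether $|\Psi(u)|\le|t_2|^{-1/2}$ and using (A.1), we obtain $|\Phi|\le C|t_2|^{-1/2}$.

The main point is that $A$ is small wherever $|\Phi|$ returns close to one. Since $\mathbb E\psi_\tau(\varepsilon)=0$, the constant $1$ in the definition of $A$ may be replaced by $\Phi$ on the event $|t_2^\top W|\le|t_1|/2$. Because $\mathbb E|e^{i\omega\Psi}-\Phi|^2=\Delta^2$, this event contributes at most $C\Delta/|t_1|$. By Markov's inequality, its complement contributes at most $C|t_2|/|t_1|$. As $A$ is bounded, it follows that
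$$|A(t,b)|\le C\Delta(t)\,\frac{1+|t_2|}{1+|t_1|},\qquad |t|\ge\eta_0 .$$

The integral of $|\Phi|^{n-p}|\det A|$ over $|t_2|\ge1$ is now exponentially small. Cover the strip $|t_2|\le1$ by cubes of diameter $\eta_0$. By subadditivity, the set $\{\Delta\le s\}$ has diameter at most $Cs$ within each cube. The integral of $\Delta^pe^{-(n-p)\Delta^2/2}$ over a cube is therefore $O(n^{-p})$. Summing with the weights $(1+|t_1|)^{-p}$, and using $p\ge2$, gives
$$\nu^{-p}\int_{|t|\ge T}|\Phi|^{n-p}|\det A|\,dt\le C\nu^pT^{1-p}+Ce^{-cn},\qquad T\ge\eta_0 .\tag{A.3}$$

**Step 4: Frequencies near zero.** The derivative of $z(b)$ is $A(0,b)/(v\nu)$. With $t=\nu s$, formula (A.2) gives the following density for $z(\hat b)$:
$$\frac{n!}{(n-p)!\,n^p(2\pi)^p}\int\Phi(\nu s,b)^{n-p}\,\frac{\det A(\nu s,b)}{\det A(0,b)}\,ds,\qquad b=b(z).$$
Recall that $\mathbb E[X\Psi]=-v\nu z$. On $|\nu s|\le\eta_0$, expand $\log\Phi$ to fourth order and $A$ to second order. The integrand becomes
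$$e^{-is^\top z-s^\top\Sigma s/2}\{1+\nu P_1(s)+\nu^2P_2(s,z)\}+O\bigl(\nu^3e^{-c|s|^2}\log^Cn\bigr),$$
where $P_2$ is a polynomial and
$$P_1(s)=\frac{i^3}{6v}\operatorname{cum}_3(s^\top X\Psi)+\frac i2\operatorname{tr}\bigl\{A(0,b)^{-1}\mathbb E[XX^\top(s^\top X)\psi_\tau(\varepsilon)\Psi^2]\bigr\}.\tag{A.4}$$
Fourier inversion and (A.3) prove (ii). They also prove (iii) when $p\ge3$.

The cubic term in (A.4) does not affect the mean. At $w=0$ and $b=0$, the identity $\mathbb E\psi_\tau(\varepsilon)^3=v(2\tau-1)$ therefore gives
$$\int z\,Q_1(z)\phi(z)\,dz=(\tau-\tfrac12)\,\mathbb E[|X|^2X].\tag{A.5}$$

**Step 5: The lattice term for $p=2$.** Assume $w\le n^{-1/2+1/200}$, and set $T=n^{1/100}$ and $\varrho=n^{-1/2+1/40}$. Then $|b|+wT=o(\varrho)$ on $b(\mathcal Z_n)$. By Step 3, it remains to treat $\eta_0\le|t|\le T$ with $|t_2|\le1$.

Let $\Delta_0$ be the function $\Delta$ for the score $\psi_\tau$ at the same $b$. We have
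$$\Delta_0(t)\ge c|t_2|,\qquad \Delta_0(t)\ge\Delta_0(t_1,0)-C|t_2|,\qquad \Delta_0(t_1,0)\ge c\operatorname{dist}(t_1,2\pi\mathbb Z),$$
the last bound because $\psi_\tau$ is a shifted Bernoulli variable. Also $|\Delta-\Delta_0|\le Cw|t|$. Hence $\Delta\ge c\varrho$ outside the discs of radius $\varrho$ around the points $2\pi je_1$, and that region is negligible.

On such a disc, with $1\le|j|\le T$, write $t=2\pi je_1+\tilde t$. Then
$$e^{i\omega\Psi}=e^{2\pi ij\tau}e^{i\Gamma},\qquad \Gamma=\tilde t^\top X\,\Psi+2\pi jw\chi,$$
where $\chi$ is evaluated at the residual. All $L^r$ norms of $\Gamma$ are $O(\varrho)$. By (3) and (4),
$$\mathbb E\Gamma=-v\nu\,\tilde t^\top z+2\pi jwv\delta+O(\varrho^3),$$
$$\operatorname{Var}\Gamma=v|\tilde t|^2+(2\pi jw)^2\operatorname{Var}\chi(\varepsilon)+O(\varrho^3).$$
With $\tilde t=\nu s$, it follows that
$$\Phi^{n-2}=c_{n,j}\,e^{-is^\top z-|s|^2/2}\{1+O(n\varrho^3)\},$$
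where $|c_{n,j}|\le1$ and $c_{n,j}$ does not depend on $s$ or $z$.

In $A$, replace the constant $1$ by $e^{2\pi ij\tau}$ on the event $|\tilde t^\top X|\le1$, whose complement is negligible. Using $\mathbb E[\psi_\tau\chi](\varepsilon)=0$ once more,
$$A=\frac{ve^{2\pi ij\tau}}{2\pi j}\,\mathbb E[XX^\top(\tilde t^\top X)]+O(\varrho^2).$$
The expectation on the right has determinant $P(\tilde t)=\nu^2P(s)$. Moreover, $\det A(0,b)=v^2+O(\varrho)$.

Since $P$ is harmonic and homogeneous of degree two, the inverse Fourier transform of $P(s)e^{-|s|^2/2}$ is $-P(z)\phi(z)$. The $j$th disc thus contributes $\nu^2P(z)\phi(z)$ times a coefficient that is $O(j^{-2})$ and does not depend on $z$. The accumulated error is $O(Tn^2\varrho^7)=O(n^{-1.3})$. Summing over $j$ proves (iii). ∎
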